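# A short convergence proof for the preconditioned CQ algorithm for a general split feasibility problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Wang, Zhou and Zhou for the general split feasibility problem (GSFP), with fixed preconditioner and the full range of constant stepsizes. The convergence argument uses one projection inequality and one expansion of a square. It needs no objective function, co-coercivity or fixed point theorem. In finite dimensions we obtain the theorem as stated, whether the second projection is taken in the ordinary or the weighted norm. In infinite dimensions we show that the printed statement is false. There we prove weak convergence of the transformed iterates $g(x_n)$, provided that the second projection is the ordinary one or the first constraint set is the whole space.

**MSC:** 47J25; 65K10; 90C25

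**Keywords:** general split feasibility problem; CQ algorithm; preconditioning; Fejér monotonicity

## 1 Introduction

A preconditioner $D$ is inserted into an iterative method to offset the bad conditioning of an operator $A$. For the equation $Ax=b$ with a constraint $x\in C$, Piana and Bertero [1] studied the preconditioned projected Landweber method, which has the form

$$x_{n+1}=P_C\big[x_n-\gamma DA^*(Ax_n-b)\big],\quad n\ge 0 .$$

Replacing $Ax=b$ by $Ax\in Q$ gives the split feasibility problem of Censor and Elfving [2], for which Byrne [3] introduced the CQ algorithm.

Wang, Zhou and Zhou [4] combined these methods. Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, let $A:H_1\to H_2$ be bounded, linear and nonzero, and let $g:H_1\to C$ be continuous. Their GSFP asks for a point of

$$\Gamma=\{x\in H_1 \mid Ag(x)\in Q\},$$

and their scheme is

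$$g(x_{n+1})=P_C\big[g(x_n)-\gamma DA^*(I-P_Q)Ag(x_n)\big],\quad n\ge0. \tag{1.1}$$

Their main theorem [4, Theorem 3.1] asserts that $\{x_n\}$ converges to a point of $\Gamma$ if $\Gamma\neq\emptyset$, both $g$ and $g^{-1}:C\to H_1$ are continuous, and $0<\gamma<2/(\|A\|^2\|D\|)$. It is worded for Hilbert spaces, but it is set up with matrices and eigenvalues, and its proof takes an accumulation point for granted.

For $g=I$ and $D=I$ several proofs are known; see the overview in [5]. Byrne [6] and Xu [7] used averaged operators and the Krasnosel'skiĭ–Mann theorem. Moudafi [8], Wang and Xu [9] and Cegielski [10] treated more general operators by Fejér-type estimates and demiclosedness. The shortest argument known to us, and the closest to ours, is that of López *et al.* [11], who combined a Fejér estimate with the weak lower semicontinuity of a proximity function. Changes of metric are treated in [12, 13].

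We choose inner products in which $DA^*$ is the adjoint of $A$, and follow only the residual $(I-P_Q)Ag(x_n)$. A single projection inequality then gives both the decay of the residual and the feasibility of cluster points. Three ingredients are borrowed: the change of metric is standard [12], the estimate (3.1) below is known for $D=I$ [8–11], and the argument for uniqueness of weak cluster points is Opial's [14]. Our contribution is to remove the remaining machinery and to cover the weighted projection defined in [4], for which the proof given there fails.

Section 2 fixes the norms and proves two elementary propositions. Section 3 proves the theorem in finite dimensions, together with a corrected Hilbert space version. Section 4 shows that a correction is necessary, and Section 5 compares the proof with earlier ones.

## 2 Preliminaries

A bounded self-adjoint operator $T$ is called *positive definite* if $T\ge cI$ for some $c>0$. Then $\langle x,y\rangle_T=\langle x,Ty\rangle$ is an inner product. Its norm $\|\cdot\|_T$ is equivalent to the original one, so strong convergence ($\to$) and weak convergence ($\rightharpoonup$) are unchanged.

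Let $D$ be positive definite on $H_1$, and put

$$G=D^{-1},\qquad B=DA^*,\qquad L=\|A\|^2,\qquad L_D=\|D\|.$$

For matrices, $L$ and $L_D$ are the largest eigenvalues of $A^*A$ and $D$. As in [4, Section 2], $P_C$ is the projection onto $C$ in the norm $\|\cdot\|_G$. Two conventions for $P_Q$ occur in [4].

- **(O)** $P_Q$ is the projection in the *ordinary* norm of $H_2$.
- **(W)** $P_Q$ is the projection in the *weighted* norm $\|\cdot\|_{\tilde D}$, where $\tilde D$ is positive definite and $A^*\tilde D=DA^*$.

The definition in [4] is (W), whereas the proof there uses a co-coercivity property that belongs to (O). We treat both.

**Proposition 2.1** *Let $P$ be the projection onto a nonempty closed convex subset $K$ of a Hilbert space. For every $y$ and every $k\in K$,*

$$\langle y-Py,\,y-k\rangle\ge\|y-Py\|^2. \tag{2.1}$$

*Consequently $\|Py-k\|\le\|y-k\|$, and $K$ contains the weak limits of its sequences.*

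*Proof* The function $t\mapsto\|y-Py-t(k-Py)\|^2$ on $[0,1]$ is smallest at $0$. Hence $\langle y-Py,Py-k\rangle\ge0$, which is (2.1). Expanding $\|(y-Py)+(Py-k)\|^2$ gives the second claim. If $K\ni k_j\rightharpoonup y$, then (2.1) gives $y=Py$ in the limit. □

Define inner products on $H_1$ and $H_2$ by

$$\big(\langle\cdot,\cdot\rangle_1,\ \langle\cdot,\cdot\rangle_2\big)=\begin{cases}\big(\langle\cdot,\cdot\rangle_G,\ \langle\cdot,\cdot\rangle\big)&\text{under (O)},\\[2pt] \big(\langle\cdot,\cdot\rangle,\ \langle\cdot,\cdot\rangle_{\tilde D}\big)&\text{under (W)}.\end{cases}$$

**Proposition 2.2** *For all $v\in H_1$ and $r\in H_2$,*

$$\langle Br,v\rangle_1=\langle r,Av\rangle_2,\qquad \|Br\|_1^2\le LL_D\|r\|_2^2 .$$

*Proof* Under (O), we have $GB=A^*$ and $\|Br\|_1^2=\langle DA^*r,A^*r\rangle\le LL_D\|r\|_2^2$. Under (W), we have $B=A^*\tilde D$, which is the identity claimed. Also $\|Av\|_2^2=\langle v,DA^*Av\rangle\le LL_D\|v\|_1^2$, and an operator has the same norm as its adjoint. □

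For (W) only, we use Brouwer's invariance of domain [15, Theorem 2B.3]: *a continuous injection $\mathbb R^N\to\mathbb R^N$ has open image.* As $C$ is closed and nonempty, it gives

$$C=H_1\quad\text{if } \dim H_1<\infty \text{ and } g:H_1\to C \text{ is a homeomorphism.} \tag{2.2}$$

This concerns only the hypothesis on $g$ and says nothing about the iteration. Remark 4.1 shows that some topological fact of this kind is unavoidable under (W).

## 3 Main results

**Algorithm 3.1** ([4]) Fix $\gamma\in\big(0,\frac{2}{LL_D}\big)$ and $x_0\in H_1$. Given $x_n$, determine $x_{n+1}$ from (1.1).

**Theorem 3.1** *Let $g:H_1\to C$ be a homeomorphism, let $\Gamma\ne\emptyset$, and let $\{x_n\}$ be generated by Algorithm 3.1.*

(i) *If $\dim H_1<\infty$, then under either convention $\{x_n\}$ converges to a point of $\Gamma$.*

(ii) *In any dimension, assume (O), or assume (W) and $C=H_1$. Then $g(x_n)\rightharpoonup g(\bar x)$ for some $\bar x\in\Gamma$. Moreover, $x_n\rightharpoonup\bar x$ if $g^{-1}$ is weakly sequentially continuous, and $x_n\to\bar x$ if $\{x_n\}$ has an accumulation point in norm.*

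*Proof* Under (W) we have $P_C=I$, by (2.2) or by hypothesis. So in all cases $P_C$ and $P_Q$ are the projections for $\|\cdot\|_1$ and $\|\cdot\|_2$. Put

$$u_n=g(x_n),\qquad r_n=Au_n-P_QAu_n,\qquad S=\{z\in C\mid Az\in Q\}=g(\Gamma).$$

For $z\in S$, Propositions 2.1 and 2.2 give

$$\begin{aligned}\|u_{n+1}-z\|_1^2&\le\|u_n-z-\gamma Br_n\|_1^2\\ &=\|u_n-z\|_1^2-2\gamma\langle r_n,Au_n-Az\rangle_2+\gamma^2\|Br_n\|_1^2\\ &\le\|u_n-z\|_1^2-\gamma(2-\gamma LL_D)\|r_n\|_2^2 .\end{aligned} \tag{3.1}$$

Thus $\|u_n-z\|_1$ is nonincreasing and $r_n\to0$. Being bounded, $\{u_n\}$ has a subsequence $u_{n_j}\rightharpoonup w$. Every such $w$ lies in $S$, because $u_{n_j}\in C$ and $Q\ni Au_{n_j}-r_{n_j}\rightharpoonup Aw$.

(i) Here $u_{n_j}\to w$, so the nonincreasing sequence $\|u_n-w\|_1$ tends to $0$. Hence $x_n\to g^{-1}(w)\in\Gamma$.

(ii) If $w'$ is another weak cluster point, then $\|u_n-w'\|_1^2-\|u_n-w\|_1^2$ converges, and hence so does $\langle u_n,w-w'\rangle_1$. Its limit equals both $\langle w,w-w'\rangle_1$ and $\langle w',w-w'\rangle_1$, so $w=w'$. Therefore $u_n\rightharpoonup w$, and both claims of weak convergence follow with $\bar x=g^{-1}(w)$. If a subsequence of $\{x_n\}$ converges in norm, so does its image under $g$, and we finish as in (i). □

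The convergence of $\{u_n\}$ was deduced only from $S\neq\emptyset$ and from the fact that $P_C$ and $P_Q$ are the projections for $\|\cdot\|_1$ and $\|\cdot\|_2$. So the same lines prove the following, for an arbitrary closed convex set $C$.

**Corollary 3.1** *Let $P_C$ and $P_Q$ be the projections for the pair of norms $(\|\cdot\|_G,\|\cdot\|)$, or for the pair $(\|\cdot\|,\|\cdot\|_{\tilde D})$ with $\tilde D$ as in (W). If $S\ne\emptyset$, $u_0\in C$ and $0<\gamma<2/(LL_D)$, then the sequence*

$$u_{n+1}=P_C\big[u_n-\gamma DA^*(I-P_Q)Au_n\big]$$

*converges weakly to a point of $S$.*

The case $D=I$ is the convergence theorem for the CQ algorithm on consistent problems [3, 7]. The corollary also shows that, under (O), part (i) needs only a continuous right inverse $h:C\to H_1$ of $g$, with $x_n=h(u_n)$.

## 4 Counterexamples

The first two examples satisfy all the hypotheses of [4, Theorem 3.1] with $H_1=H_2=\ell^2$. In neither does $\{x_n\}$ converge, even weakly, to a solution. We write $e_1,e_2,\dots$ for the standard basis.

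**Example 4.1** (Under (W), the condition $C=H_1$ cannot be dropped.) Take

$$A=I,\qquad G=\operatorname{diag}(1,4,1,1,\dots),\qquad \tilde D=D=G^{-1}.$$

Put $a=2e_1-e_2$ and $c=e_1+e_2$, and let $C=\{e_1-e_2\}^\perp$ and $Q=\{a\}^\perp$. The map $g(t_1,t_2,\dots)=(t_1,t_1,t_2,\dots)$ is a linear homeomorphism onto $C$, and $0\in\Gamma$. Since

$$\langle a,c\rangle=1,\qquad\langle a,Ga\rangle=8,\qquad\langle a,Gc\rangle=-2,\qquad\langle c,Gc\rangle=5,$$

the linear projections $P_Q$ and $P_C$ satisfy $(I-P_Q)c=\frac18Ga$ and $P_Ca=-\frac25c$. One step of (1.1) therefore sends $c$ to

$$P_C\Big(c-\frac\gamma8a\Big)=\Big(1+\frac{\gamma}{20}\Big)c .$$

Starting from $x_0=e_1$, we get $x_n=(1+\gamma/20)^ne_1$, which is unbounded for every $\gamma>0$. This is akin to the known nonconvergence of Landweber's method with an unmatched adjoint [16].

**Remark 4.1** The same computation is valid in $\mathbb R^N$ for $N\ge2$, where any homeomorphism of $\mathbb R^N$ onto the hyperplane $C$ would give a divergent sequence $\{x_n\}$. So Theorem 3.1(i) under (W) itself implies that $\mathbb R^N$ and $\mathbb R^{N-1}$ are not homeomorphic.

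If instead we take $C=\mathbb R^2$, $g=I$ and $x_0=c$, then

$$\|x_1\|_G^2=5+\frac\gamma2+\frac{\gamma^2}8>\|x_0\|_G^2 .$$

Thus the key inequality (3.2) of [4] fails under (W) even in the plane. This is why we use the ordinary norm on $H_1$ in that case.

**Example 4.2** (Norm continuity of $g^{-1}$ is not enough.) Hundal [17] constructed a closed linear hyperplane $C\subset\ell^2$, a closed convex cone $Q$ with $C\cap Q=\{0\}$, and a point $u_0\in C$ such that $u_n=(P_CP_Q)^nu_0$ tends to $0$ weakly but not in norm. This is the iteration for $u_n=g(x_n)$ when $A=D=\tilde D=I$ and $\gamma=1$, in which case (O) and (W) coincide. By (3.1), $\|u_n\|$ decreases to some $\rho>0$.

Let $U$ be a linear isometry of $C$ onto $\ell^2$, and put

$$h(u)=Uu+\tfrac12\|u\|e_1 .$$

The second term is $\frac12$-Lipschitz, so $h$ is bi-Lipschitz, and it is onto by the contraction principle. For $g=h^{-1}$ we have $\Gamma=\{0\}$, but $x_n=h(u_n)\rightharpoonup\frac\rho2e_1\ne0$.

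**Example 4.3** (Variable stepsizes.) The companion statement [4, Theorem 3.2] puts no positive lower bound on the stepsizes, and it is false as printed. Take $H_1=H_2=C=\mathbb R$, $Q=\{0\}$, and let $A$, $g$ and all preconditioners be the identity. With $x_0=1$ and $\gamma_n=(n+2)^{-2}$, we get $x_{n+1}=(1-\gamma_n)x_n$. Hence $x_n=\frac{n+2}{2(n+1)}\to\frac12\notin\Gamma$.

## 5 Concluding remarks

In finite dimensions, the theorem of Wang, Zhou and Zhou follows from (3.1) and one convergent subsequence. The proof never compares the values of a projection at two general points, and it does not use the continuity of the projections. Table 1 lists the steps of earlier proofs that are no longer needed.

**Table 1 Steps of earlier proofs that are absent from the proof of Theorem 3.1**

| Proof | Steps removed |
|---|---|
| Wang, Zhou and Zhou [4] | Co-coercivity and continuity of the gradient; asymptotic regularity; passage from $A^*r=0$ to $r=0$ |
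| Byrne [6], Xu [7] ($D=I$) | Co-coercivity; products of averaged operators; the Krasnosel'skiĭ–Mann theorem |
| Cegielski [10] ($D=I$) | Products of strongly quasi-nonexpansive operators; asymptotic regularity; transfer of demiclosedness to the product |
| López *et al.* [11] ($D=I$) | The proximity function, its gradient and its weak lower semicontinuity |

Several of these works use their tools to reach other goals, such as inconsistent problems or adaptive stepsizes. Compared with [11], the gain is a pruning of the same Fejér mechanism, together with the treatment of the preconditioner and of (W).

In infinite dimensions we have not proved the printed statement, because it is false. Theorem 3.1(ii) replaces it, and Examples 4.1 and 4.2 show that its additional hypotheses cannot simply be omitted.
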